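# Only the Order Gap Matters

Claude

*Autonomous unpublished manuscript*

### (The Stages of Simply Typed Interactive Computation)

**Abstract.** We determine how the power of simply typed programs depends on the orders of the types at which their inputs and output are read. We consider total functions on Church-encoded free algebras, under extensional (βη) equality. Let τ be any output type of order at least 2, and let d ≥ 0. We prove that the functions definable with input types of order at most ord τ + d are exactly those computed by finite-control register programs that iterate over their inputs at types of order at most d. Thus only the gap d matters, and τ does not. The upper bound holds for every τ.

For numerical functions and ord τ ≥ 2, the stages form a strict hierarchy, whose first three members we describe without λ-calculus. Gap 0 gives the cellwise polynomials. Gap 1 gives input-bounded loop programs with addition, and gap 2 adds multiplication. The proof rests on a communication bound: two agents connected by a channel of order below that of τ cannot both contribute to a datum of type τ.

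**Keywords** Church encodings; communication complexity; interactive Combinatory Logic; λ-definability; loop programs; type order.

## 1 Introduction

This paper is about the computational power of simply typed programs, and about which part of their typing is responsible for it.

### 1.1 Motivation, Goal & Problem

#### 1.1.1 Motivation

Kramer [Kra12, Section 3.3] introduces typed interactive Combinatory Logic (TiCL), whose combinators $\mathtt K_a$ and $\mathtt S_a$ belong to agents $a$. He concludes that TiCL is as powerful as ordinary typed Combinatory Logic, and identifies this power with the extended polynomials. He then proposes to measure computational power in *stages of typing*, and expects connections with communication complexity.

The identification holds for numerals read at the atomic type. But a numeral can be read at any type, and other choices define other functions. So there are already infinitely many stages within simple types.

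#### 1.1.2 Goal

We want to know **which functions become definable when the inputs are read at types of one order and the output at a type of another.**

#### 1.1.3 Problem

The function $2^n$ is definable with its input at type $o\to o$ and its output at type $o$. By substitution, it is also definable from $\tau\to\tau$ to $\tau$. So functions travel upwards, keeping the gap between the two orders.

The problem is whether they also travel downwards. A program from order 102 to order 100 need not be an instance of a low-order program. The usual normalisation bounds allow it a tower of about a hundred exponentials. Can it use them?

### 1.2 Solution & Methodology

#### 1.2.1 Solution

It cannot. Such a program is equivalent to one from order 4 to order 2. If it is numerical, it is equivalent to a loop program with addition and multiplication. All computation below the order of the output type amounts to finite control.

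#### 1.2.2 Methodology

Kramer labels combinators with their owners. We label the occurrences of output constructors in this way, and proceed in three steps.

1. A communication bound shows that a low-order application can only *select* which of its two sides supplies the output.
2. We make that selection with a finite amount of information per value.
3. We replace all low-order values by finite records, compatibly with the remaining, high-order reductions.

### 1.3 The extended polynomials

When all numerals are read at the atomic type, the definable functions are those generated by $0$, $1$, projections, addition, multiplication and a zero test [Sch76]. Zaionc [Zai91] and Leivant [Lei93] extended this theorem to free algebras.

Different input and output types give the *skewly* definable functions, which include predecessor and exponentiation but not subtraction [FLO83]. The lack of a good description of this class is noted in [Zak07] and posed as an open problem in [Ngu19].

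### 1.4 Contribution & Roadmap

#### 1.4.1 Contribution

Our contributions are:

1. an exact characterisation of every order gap $d\ge0$, over all free algebras and for every output type of order at least 2 (Theorem 1);
2. the underlying communication bound (Theorem 2);
3. for numerical output, an exchange of one order for addition and of another for multiplication (Theorem 3);
4. for numerical functions and the same output types, λ-free descriptions of the gaps 0, 1 and 2, and strictness of the whole hierarchy (Corollaries 1 and 2).

#### 1.4.2 Roadmap

Section 2 defines the stages, states the results and proves the communication bound. Section 3 proves the upper bound in Theorem 1. Section 4 discusses related work. The remaining proofs are in the appendices.

## 2 Stages of typing

### 2.1 Syntactically

Types are built from an atom $o$ with $\to$. Their *order* is given by
$$\operatorname{ord}o=0,\qquad \operatorname{ord}(\sigma\to\sigma')=\max(\operatorname{ord}\sigma+1,\ \operatorname{ord}\sigma').$$
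Terms are simply typed λ-terms, and "$=$" between terms is βη-equality. We use confluence and strong normalisation freely.

A TiCL typing derivation is read as a λ-term by interpreting each $\mathtt K_a$ and $\mathtt S_a$ in the usual way. Every closed λ-term equals one obtained like this. Identifying all atoms with $o$ preserves orders and equalities. Our results therefore apply to TiCL with extensional equality.

**Definition 1 (Stages).** A *signature* $\Sigma$ is a list of constructors $a_1,\dots,a_m$ of arities $r_1,\dots,r_m$, at least one of which is 0. Let $T_\Sigma$ be its set of finite trees. For a type $\sigma$ and $t\in T_\Sigma$, put
$$\Sigma[\sigma]:=(\sigma^{r_1}\to\sigma)\to\dots\to(\sigma^{r_m}\to\sigma)\to\sigma,\qquad t^\sigma:=\lambda a_1\dots a_m.\,t .$$
Successor and zero give $\mathbb N$.

A total function $f:T_{\Sigma_1}\times\dots\times T_{\Sigma_\ell}\to T_\Delta$ is *definable from $\sigma_1,\dots,\sigma_\ell$ to $\tau$* if some closed term $E$ satisfies
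$$E\,t_1^{\sigma_1}\cdots t_\ell^{\sigma_\ell}=f(t_1,\dots,t_\ell)^\tau$$
for all inputs. The class $\mathrm{Stage}_d(\tau)$ consists of the functions definable to $\tau$ from some types of order at most $\operatorname{ord}\tau+d$.

**Fact 1 (Retracts).** *Let $I:\sigma\to\sigma'$ and $R:\sigma'\to\sigma$ be possibly open terms with $R(Ig)=g$. Then some term $C$ satisfies $C\,t^{\sigma'}=t^\sigma$ for all $t$.*

*Proof.* Put $\hat a:=\lambda g_1\dots g_r.\,I(a\,(Rg_1)\cdots(Rg_r))$ and $C:=\lambda x\,\vec a.\,R(x\,\hat a_1\cdots\hat a_m)$. By induction on $t$, we have $t^{\sigma'}\hat a_1\cdots\hat a_m=I\,t$. ∎

### 2.2 Semantically

**Definition 2 (Register programs).** Fix the input signatures and the output signature $\Delta$.

- A *sort* is a set $F\times T_\Delta^{\,m}$, with $F$ finite and non-empty. Its elements consist of a *control* and $m$ *registers*.
- A *basic operation* is a map from finitely many sorts to a sort, subject to two conditions. The result's control depends only on the arguments' controls. Once these are fixed, each result register is a fixed $\Delta$-term in the argument registers.
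- *Program types* are built from sorts with $\to$. Sorts have order 0.
- A *program* is a closed simply typed λ-term of sort $T_\Delta$, whose constants are basic operations and input constants $x_i^A:\Sigma_i[A]$.

Programs are evaluated in sets, with $x_i^A$ denoting the fold $t_i^A$ over the $i$-th input. A program has *level $d$* if $\operatorname{ord}A\le d$ for all its input constants. Let $\mathrm{Reg}_d$ be the class of functions computed at level $d$.

**Theorem 1 (Order gap).** *Let $d\geq0$.*

1. *For every type $\tau$, we have $\mathrm{Stage}_d(\tau)\subseteq\mathrm{Reg}_d$.*
2. *If $\operatorname{ord}\tau\ge2$, then $\mathrm{Stage}_d(\tau)=\mathrm{Reg}_d$.*

*Both translations are effective.*

*Proof.* See Section 3 for (1) and Appendix A for the converse inclusion. ∎

Some restriction in (2) is necessary: parity lies in $\mathrm{Reg}_0$, but not in $\mathrm{Stage}_0(o)$ by [Sch76].

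### 2.3 Interactive explication

Fix a type $\tau$ of order $k$, and distinct variables $\vec y$ of its argument types. Thus $M\vec y$ has type $o$ whenever $M:\tau$, and each $y_j$ has order below $k$.

We set aside infinitely many variables of each type $\tau^r\to\tau$, for $r\geq 0$, and call them *letters*. A *tree* is a term of type $\tau$ built from letters by application.

Read an application $KG$ as an interaction between two agents, with the type of $G$ as their channel. An agent *owns* the letters free in her term.

**Theorem 2 (No co-production).** *Let $K:\sigma\to o$ and $G:\sigma$, where $\operatorname{ord}\sigma<k$. Suppose that $KG=t\,\vec y$ for a tree $t$, each of whose letters is free in exactly one of $K$ and $G$. Then all letters of $t$ have the same owner.*

*Proof.* Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. Let $D$ be the full type structure over a set of $\kappa$ elements. We have
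$$|D_{\rho_1\to\dots\to\rho_j\to o}|=\kappa^{|D_{\rho_1}|\cdots|D_{\rho_j}|}.$$
By induction, each type $\rho$ of order $i$ satisfies $\exp_i(\kappa)\le|D_\rho|\le\exp_i(\kappa^c)$ for some constant $c$ and all large $\kappa$. Hence $|D_\tau|-|D_\sigma|$ tends to infinity with $\kappa$.

Suppose that both owners occur in $t$. Then some node has an immediate subtree $t'$ whose root has the other owner.

Reserve distinct elements of $D_\tau$: one called $\mathsf{err}$, and one $e_v$ for each subtree $v\ne t'$ of $t$. Choose $\mathsf{err}$ and $e_t$ to be constant functions. Let $U$ be the set of unreserved elements, and take $\kappa$ so large that $|U|>|D_\sigma|$.

For $u\in U$, define an injection $\gamma_u$ on the subtrees of $t$ by $\gamma_u(t')=u$ and $\gamma_u(v)=e_v$ otherwise. An agent with *parameter* $u$ interprets each of her letters $a$ in $t$ by
$$a(\gamma_u v_1,\dots,\gamma_u v_r):=\gamma_u(a\,v_1\cdots v_r)\quad\text{if }a\,v_1\cdots v_r\text{ is a subtree of }t,$$
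and by $\mathsf{err}$ on all other arguments. All other free variables receive fixed values.

If the two parameters agree, then $t$ evaluates to $e_t$.

Suppose that they differ. By induction, each subtree $v$ evaluates to $\mathsf{err}$ or to $\gamma_w(v)$, where $w$ is the parameter of the owner of its root. So the value of $t'$ is outside the range of the injection used by its chosen parent. That parent returns $\mathsf{err}$, which propagates to the root.

Thus the value of $KG$ reveals whether the parameters agree. Consequently, distinct parameters give $G$ distinct values in $D_\sigma$. This contradicts $|U|>|D_\sigma|$. ∎

The bound on the order is sharp: for $\sigma=\tau$, take $K=\lambda g.\,s\,g\,\vec y$ and $G=z$.

### 2.4 More results

Let the output be numerical. We write $\mathrm{Reg}_d[\mathrm{succ}]$ for $\mathrm{Reg}_d$. We write $\mathrm{Reg}_d[+]$ when basic operations may use terms in $0,1,+$, and $\mathrm{Reg}_d[+,\times]$ when they may also use $\times$.

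**Theorem 3 (Orders as arithmetic).** *For every $d\geq0$,*
$$\mathrm{Reg}_{d+1}[\mathrm{succ}]=\mathrm{Reg}_d[+]\qquad\text{and}\qquad\mathrm{Reg}_{d+1}[+]=\mathrm{Reg}_d[+,\times].$$

*Proof.* See Appendix B.1. ∎

**Definition 3 (Loop programs and cells).** A *loop program* has a finite control and finitely many registers, initially 0. Its instructions are basic operations on this state. They are combined by sequencing and by "repeat $n_i$ times", where $n_i$ is an input. The result is the first register.

Given $h\ge0$ and $p\ge1$, each $\vec r\in\{0,\dots,h+p-1\}^\ell$ determines a *cell*
$$\{\vec r+p\vec m:\ \vec m\in\mathbb N^\ell,\ m_i=0\text{ whenever }r_i<h\}.$$
A function $f:\mathbb N^\ell\to\mathbb N$ is *cellwise polynomial* if, for some $h$ and $p$, on every cell $f(\vec r+p\vec m)$ is a polynomial in $\vec m$ with coefficients in $\mathbb N$.

**Corollary 1 (The first three stages).** *Let $\operatorname{ord}\tau\ge2$ and $f:\mathbb N^\ell\to\mathbb N$.*

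1. *$f\in\mathrm{Stage}_0(\tau)$ if and only if $f$ is cellwise polynomial.*
2. *$f\in\mathrm{Stage}_1(\tau)$ if and only if a loop program over $0,1,+$ computes $f$.*
3. *$f\in\mathrm{Stage}_2(\tau)$ if and only if a loop program over $0,1,+,\times$ computes $f$.*

*Proof.* See Appendix B.2. ∎

**Corollary 2 (Strictness).** *For every $\tau$, each $f:\mathbb N^\ell\to\mathbb N$ in $\mathrm{Stage}_d(\tau)$ is bounded by $\exp_d$ of a polynomial. If $\operatorname{ord}\tau\ge2$, then $\exp_d\in\mathrm{Stage}_d(\tau)$, so the stages increase strictly.*

*Proof.* See Appendix B.3. ∎

## 3 Register programs from interactive programs

We keep $\tau$, $k$ and $\vec y$ fixed. A type is *low* if its order is at most $k$, and *high* otherwise. An abstraction is low or high according to its type. An application or redex is low or high according to the type of its function part.

### 3.1 Flat terms

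**Definition 4.** The *flat terms* are given by
$$M::=u\ \mid\ \lambda u.M\ \mid\ M\,N\ \mid\ a\,M_1\cdots M_r .$$
Here $u$ is a variable of order below $k$, $a$ is a letter of arity $r$, and all flat terms have low type. The terms $M_1,\dots,M_r$ are the *children* of that occurrence of $a$.

In a flat application $MN$, the argument $N$ has order below $k$. Flat terms are closed under β-reduction.

**Lemma 1.** *Let $T:o$ have only letters and $\vec y$ as free variables. If $T$ has no high redex, then $T$ is flat.*

*Proof.* Suppose that $T$ contains a high abstraction. Choose an outermost one among those of maximal order. It is not $T$ itself, the body of another abstraction, or the function part of an application. So it is the argument of a term of strictly larger order, which is at least $k+2$.

The head of that term has at least the same order. By maximality, this head is neither an abstraction nor a bound variable. But free variables have order at most $k+1$, a contradiction.

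So all abstractions are low, and all bound variables have order below $k$. A subterm of high type is therefore a letter with too few arguments. It cannot be $T$, the body of a low abstraction, or an argument. Hence it is applied further, and every letter receives all its children. ∎

### 3.2 Offers

Let $\mathbb S$ be the finite type structure of monotone functions over $0<1$. For a low type $\sigma=\sigma_1\to\dots\to\sigma_j\to o$, a *query* is an element of
$$Q_\sigma:=\mathbb S_{\sigma_1}\times\dots\times\mathbb S_{\sigma_j}.$$
We regard $\mathbb S_\sigma$ as the set of monotone maps $Q_\sigma\to\{0,1\}$. Let ${\uparrow}q$ be the least such map that takes the value 1 at $q$.

**Definition 5.** An *offer* of low type $\sigma$ is a pair $(e,c)$, where $e\in\mathbb S_\sigma$ and $c$ is a partial map from $Q_\sigma$ to $T_\Delta$.

Informally, $e$ describes how a term passes control on, and $c$ proposes the output that the term could supply itself.

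We store offers in a sort $\sigma^\flat$. Its control is $(e,\operatorname{dom}c)$, and it has one register for each query. Unused registers hold a fixed tree. The following are basic operations.

- **Application.** Put $\mathsf{app}\,(e,c)\,(e',c'):=(e(e'),c'')$, where $c''(q)$ is given by these rules:
  - **(A1)** If $c(e',q)$ is defined, take that tree.
  - **(A2)** Otherwise take $c'(q')$ for the first $q'\in\operatorname{dom}c'$, in a fixed enumeration, with $e(e'\vee{\uparrow}q')(q)=1$.
  - If neither rule applies, $c''(q)$ is undefined.
- **Abstraction.** For a family of offers indexed by $p\in\mathbb S_\rho$, put
$$\mathsf{abs}\,(e_p,c_p)_p:=\big(p\mapsto e_p,\ \ (p,q)\mapsto c_p(q)\big).$$
If $p\mapsto e_p$ is not monotone, use 0 as the first component.
- **Letters.** For $a\in\Delta$, put
$$a^\flat(e_1,c_1)\cdots(e_r,c_r):=\big(0,\ \ q\mapsto a(c_1(q),\dots,c_r(q))\big).$$
The second component is defined at $q$ exactly when all the $c_i(q)$ are.

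For high types, put $(\sigma\to\sigma')^\flat:=\sigma^\flat\to\sigma'^\flat$. By induction,
$$\operatorname{ord}\sigma^\flat=\max(0,\ \operatorname{ord}\sigma-k).$$

We translate terms as follows. Letters become $a^\flat$, and each $y_j$ becomes $(0,\emptyset)$. Other variables, high abstractions and high applications keep their form. In the low cases,
$$(MN)^\flat:=\mathsf{app}\ M^\flat N^\flat,\qquad(\lambda u.M)^\flat:=\mathsf{abs}\,\big(M^\flat[(p,\emptyset)/u]\big)_p .$$

**Lemma 2.**

1. *Contracting a high redex does not change the value of the translation.*
2. *If $\operatorname{ord}\sigma\ge k$, then $(t^\sigma)^\flat=t^{\sigma^\flat}$.*

*Proof.* For (1), induction gives $(M[N/u])^\flat=M^\flat[N^\flat/u]$, and a high redex translates to a β-redex. For (2), every abstraction and application in $t^\sigma$ is high. ∎

The translation does not in general preserve low reductions. We show next that it nevertheless computes the right result whenever that result is a tree.

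### 3.3 Correctness

**Proposition 1.** *Let $T:o$ be flat, with only letters and $\vec y$ free. If $T=t\,\vec y$ for a tree $t$, then the offer $T^\flat$ proposes $t$ at the unique query of type $o$.*

Rename the occurrences of letters in $T$ apart, enlarging $\Delta$ accordingly. Renaming commutes with normalisation, so the new term still equals a tree applied to $\vec y$. Renaming also commutes with the computation of offers, since controls do not depend on registers. We may therefore assume that **each letter occurs at most once in $T$.**

Call these letters *live*, and give each a fresh *dead* copy. Let $N^\dagger$ be $N$ with all live letters replaced by their dead copies. A *silent* term is a flat term of order below $k$ whose free variables are dead letters or among $\vec y$. We will repeatedly use the fact that renaming letters absent from a normal form does not change that normal form.

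Let $X$ be a set of live letters, and let $\rho$ assign elements of $\mathbb S$ to the non-letter variables, always with $\rho(y_j)=0$. Let $[\![M]\!]^X_\rho$ be the value of $M$ in $\mathbb S$ under the following interpretation:

- a letter in $X$ denotes the meet of its children, which is 1 for arity 0;
- every other letter denotes 0.

This value is monotone in $X$ and $\rho$. We omit $X$ when it is empty.

Evaluate $M^\flat$ with each free non-letter variable $u$ set to $(\rho(u),\emptyset)$. By induction on the flat term $M$, the first component of the result is $[\![M]\!]_\rho$. We call the second component $c_{M,\rho}$.

**Definition 6.** A *skeleton* of a flat term $M$ is a tree $a\,t_1\cdots t_r$ such that:

- $M$ has a subterm $a\,M_1\cdots M_r$ that lies in no child of another letter; and
- each $t_i$ is a skeleton of $M_i$.

**Lemma 3 (Rigidity).** *Let $t$ and $t'$ be skeletons of a flat subterm $M$ of $T$. If every letter of $t$ occurs in $t'$, then $t=t'$.*

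*Proof.* Among the letters of $t'$, only the root lies in no child of another letter of $M$. So $t$ and $t'$ have the same root, say with children $M_i$ in $M$. The letters of $t_i$ and of $t_i'$ are exactly the letters of $t$ and of $t'$ that occur in $M_i$. Apply induction to each $M_i$. ∎

**Lemma 4 (Proposals are sound).** *Let $M$ be a flat subterm of $T$, and suppose that $c_{M,\rho}(q)=t'$. Then $t'$ is a skeleton of $M$, and $[\![M]\!]_\rho^X(q)=1$ for the set $X$ of letters of $t'$.*

*Proof.* We use induction on $M$. Variables propose nothing. The abstraction and letter cases follow from the definitions and monotonicity in $X$.

Let $M=M_1N$, with $e=[\![M_1]\!]_\rho$ and $e'=[\![N]\!]_\rho$. A skeleton of either part is a skeleton of $M$.

- Under (A1), we have $[\![M_1]\!]^X_\rho(e',q)=1$ and $[\![N]\!]^X_\rho\ge e'$.
- Under (A2), we have $[\![N]\!]^X_\rho\ge e'\vee{\uparrow}q'$ and $[\![M_1]\!]^X_\rho\ge e$.

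In both cases, monotonicity gives $[\![M]\!]^X_\rho(q)=1$. ∎

**Lemma 5 (A single productive call).** *Let $G$ be a flat term of order below $k$, with only letters and $\vec y$ free. Let $W:o$ be flat, with exactly one free occurrence of a variable $v$, and otherwise only dead letters and $\vec y$ free. Suppose that $W[G/v]=t\,\vec y$ for a tree $t$ of live letters. Then there are silent terms $\vec R$ such that*
$$G\vec R=t\,\vec y,\qquad\text{and}\qquad[\![W]\!]_{v\mapsto g}\ \ge\ g([\![\vec R]\!])\quad\text{for all }g\ge[\![G^\dagger]\!].$$

*Proof.* We use induction on the maximal length of a β-reduction from $W[G^\dagger/v]$.

If $W$ has a head variable, that variable is $v$, because the head of $t\,\vec y$ is live. Then $W=v\vec R$, and these $\vec R$ suffice.

Otherwise $W$ has the form $(\lambda u.W_1)\,W_2\,\vec N$. Let $W'$ be its head reduct. If $v$ is not in $W_2$, then $v$ occurs once in $W'$, and the induction hypothesis applies.

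Suppose that $v$ is in $W_2$. In each copy of $W_2$ in $W'$, replace $v$ by $G$, using a separate fresh set of names for the live letters. The resulting term equals $\hat t\,\vec y$, where $\hat t$ is a relabelling of $t$.

Each copy has order below $k$, and none of its free variables is bound in $W'$. We may therefore abstract it out and apply Theorem 2. It follows that each copy contains either all or none of the letters of $\hat t$. So exactly one copy contains them all.

Let $W''$ result from $W'$ by keeping $v$ in that copy and replacing it by $G^\dagger$ in the others. Then:

- $v$ occurs once in $W''$, and $W''[G/v]=t\,\vec y$;
- $W''[G^\dagger/v]$ is a one-step reduct of $W[G^\dagger/v]$;
- $[\![W]\!]_{v\mapsto g}=[\![W']\!]_{v\mapsto g}\ge[\![W'']\!]_{v\mapsto g}$ whenever $g\ge[\![G^\dagger]\!]$.

Apply the induction hypothesis to $W''$. ∎

**Lemma 6 (Proposals exist).** *Let $M$ be a flat subterm of $T$. Let $\theta$ substitute silent terms for its free variables other than letters and $\vec y$, and let $\vec R$ be silent. Suppose that $(M\theta)\vec R=t\,\vec y$ for a tree $t$ of live letters. Put $\rho=[\![\theta]\!]$ and $q=[\![\vec R]\!]$. Then $t$ is a skeleton of $M$, and $c_{M,\rho}(q)$ is defined.*

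*Proof.* We use induction on $M$.

*Variable.* This case is impossible, since $(M\theta)\vec R$ would contain no live letter.

*Abstraction $\lambda u.M'$.* Move the first term of $\vec R$ into $\theta$ as the value of $u$, and apply the induction hypothesis to $M'$.

*Letter $a\,M_1\cdots M_r$.* By confluence, $t=a\,t_1\cdots t_r$ with $M_i\theta=t_i$, and $\vec R=\vec y$. Hence $(M_i\theta)\vec R=t_i\,\vec y$. Apply the induction hypothesis to each child.

*Application $M_1N$.* Put $G:=N\theta$, $e:=[\![M_1]\!]_\rho$ and $e':=[\![N]\!]_\rho=[\![G^\dagger]\!]$. Apply Theorem 2 to $\lambda v.(M_1\theta)\,v\,\vec R$ and $G$. The letters of $t$ lie all in $M_1$ or all in $N$.

If they lie in $M_1$, then $(M_1\theta)\,G^\dagger\vec R=t\,\vec y$. By induction, $t$ is a skeleton of $M_1$ and $c_{M_1,\rho}(e',q)$ is defined. So (A1) applies.

If they lie in $N$, apply Lemma 5 to $W:=(M_1\theta)^\dagger\,v\,\vec R$. We obtain silent terms $\vec R'$ with $(N\theta)\vec R'=t\,\vec y$. By induction, $t$ is a skeleton of $N$, and $c_{N,\rho}$ is defined at $q':=[\![\vec R']\!]$. For $g:=e'\vee{\uparrow}q'$, Lemma 5 also gives
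$$e(g)(q)=[\![W]\!]_{v\mapsto g}\ge g(q')=1 .$$
So (A1) or (A2) applies. ∎

*Proof of Proposition 1.* By Lemma 6, $t$ is a skeleton of $T$, and $T^\flat$ proposes some tree $t'$. Let $X$ be the set of letters of $t'$. By Lemma 4, $t'$ is a skeleton of $T$ and $[\![T]\!]^X=1$.

Since $T=t\,\vec y$, this value is 1 only if every letter of $t$ belongs to $X$. Lemma 3 now gives $t'=t$. ∎

*Proof of Theorem 1(1).* Let $E$ define $f$ from types $\sigma_i$ of order at most $k+d$. Put
$$T:=E\,x_1\cdots x_\ell\,\vec a\,\vec y,$$
where $\vec a$ are the constructors of $\Delta$, taken as letters.

We may assume in $T$ that $\operatorname{ord}\sigma_i\ge k$. Indeed, $\sigma_i$ is a retract of the type obtained by prefixing the argument types of $\tau$. The embedding ignores these arguments, and the retraction supplies $\vec y$. So Fact 1 applies.

In $T^\flat$, read $x_i$ as the input constant at type $\sigma_i^\flat$, whose order is at most $d$. Let $P$ return the single register of $T^\flat$. This is a program of level $d$, constructed effectively from $E$.

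Given inputs $\vec t$, substitute their encodings into $T$ and contract high redexes until none remains. By Lemma 1, the result $T'$ is flat, and $T'=f(\vec t\,)\,\vec y$. By Lemma 2, $P$ returns the register of $T'^\flat$. By Proposition 1, that register holds $f(\vec t\,)$. ∎

## 4 Related work

### 4.1 Concepts

The characterisations in [Sch76, Zai91, Lei93] concern data at the atomic type. Zakrzewski [Zak07] showed that extensional equality gives further functions when inputs and output share a single higher type. His class lies inside our gap 0. The inclusion is proper, since his class excludes the predecessor. We do not treat that finer restriction.

Joly [Jol01] characterises definability in terms of a constant number of parallel reductions. Our classification instead fixes the orders of the types and describes the resulting functions by register programs. We know of no earlier upper bound showing that the whole order of the output type can be subtracted.

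### 4.2 Methods

Finite models are a classical tool for definability [Sta82]. Hillebrand and Kanellakis [HK96] use them to show that simply typed predicates on words are regular. The proof of Theorem 2 applies the standard communication lower bound for equality [KN97] inside such a model.

Asada and Kobayashi [AK16] and Parys [Par20] lower the order of a grammar by one, using finite information about its ground-type arguments. Our offers and the proof of Theorem 3 are indebted to this idea. Theorem 2 is what lets us remove all $k$ low orders at once while preserving the output tree.

### 4.3 Machines

Our register programs are relatives of high-level tree transducers [EV88]. They allow nested traversals and impose no safety restriction. Our loop programs are those of [MR67], with finite control, arithmetic instructions, and loop bounds restricted to the inputs.

Linear and polynomial recurrences already appear at successive levels of iterated pushdown automata [Sén07]. Corollary 1 shows that the corresponding operations exhaust gaps 1 and 2 for arbitrary terms and arbitrarily high output types.

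## 5 Conclusion

### 5.1 Assessment

For output types of order at least 2, the stage of a simply typed computation is determined by the order gap. On numbers, the first three stages correspond to successor, addition and multiplication. The reason is a fact about interaction: a channel of lower order than the output type can select a producer, but it cannot combine two.

### 5.2 Future work

We leave three questions open.

1. For $d\ge3$, our description of the numerical stage is $\mathrm{Reg}_{d-2}[+,\times]$, which still uses higher-order values. It does not provide the λ-free description of all stages together that [Ngu19] asks for.
2. For output types of order 0 or 1, for which gaps does equality hold in Theorem 1?
3. Is there a similar invariance for Kramer's proposed stages beyond simple types?

## A Completeness proof

We prove $\mathrm{Reg}_d\subseteq\mathrm{Stage}_d(\tau)$ for $k=\operatorname{ord}\tau\ge2$. Let $P$ be a program of level $d$ computing $f$.

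Choose $J$ larger than all register counts and control sizes in $P$. Identify controls with numbers below $J$. Put
$$\pi_j:=\lambda v_0\dots v_{J-1}.\,v_j,\qquad\beta:=(o^J\to o)\to o^J\to\tau .$$
The type $\beta$ has order $k$. We work with free letters $\vec a$ for $\Delta$ and free variables $\vec y$. Let $\bot:=z\,\vec y$ for a constructor $z$ of arity 0.

A term $M:\beta$ *codes* $(\varphi,t_1,\dots,t_m)$ if
$$M\pi_0=\lambda\vec v\,\vec w.\,v_\varphi\qquad\text{and}\qquad M\pi_j=\lambda\vec v.\,t_j\quad(1\le j\le m),$$
where $\vec w$ has the argument types of $\tau$. Codes can be built, read and tested:

- The term $\lambda e\,\vec v\,\vec w.\ e\,(M_0\vec v\vec w)\cdots(M_{J-1}\vec v\vec w)$ returns $M_j$ on $\pi_j$.
- The term $\mathsf{reg}_jM:=M\pi_j\bot\cdots\bot$, with $J$ copies of $\bot$, equals $t_j$.
- For $N_0,\dots,N_{J-1}:\beta$, the term $\lambda e\,\vec v\,\vec w.\ M\pi_0\,(N_0e\vec v\vec w)\cdots(N_{J-1}e\vec v\vec w)\,\vec w$ equals $N_\varphi$.

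Hence each basic operation is implemented by a term that maps codes to codes.

Replace every sort in $P$ by $\beta$, and every basic operation by its implementation. A type $A$ becomes a type $A^*$ of order $k+\operatorname{ord}A$. Extend coding to function types as a logical relation. By induction on terms, $t^{A^*}$ codes $t^A$, and the translated program $P^*$ codes $f(\vec t\,)$.

It remains to use each input at a single type. Let $\sigma_i$ have as its argument list the concatenation of the argument lists of all types $A^*$ at which input $i$ is used. Its order is at most $k+d$.

Each such $A^*$ is a retract of $\sigma_i$. The embedding ignores the extra arguments, and the retraction supplies constant functions with value $\bot$. After inserting the conversions of Fact 1, the term
$$\lambda\vec x\,\vec a\,\vec y.\ (\mathsf{reg}_1P^*)\,\vec y$$
defines $f$ from $\vec\sigma$ to $\tau$. ∎

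## B Other proofs

Throughout, we η-expand so that basic operations are fully applied. This form is preserved by β-reduction.

### B.1 Proof of Theorem 3

**From right to left.** Represent a sort $F\times\mathbb N^m$ by the first-order type
$$(\{0,\dots,m\}\times\mathbb N)\to(F\times\mathbb N).$$

For the first equality, represent $(\varphi,\vec n)$ by $(j,x)\mapsto(\varphi,x+n_j)$, where $n_0=0$. Addition becomes composition, and 1 becomes successor.

For the second, use $(j,x)\mapsto(\varphi,x\cdot n_j)$. Addition becomes pointwise addition, multiplication becomes composition, and 1 becomes the identity.

Controls are read by applying the representation to $(0,0)$. The output is read at $x=0$ in the first case and at $x=1$ in the second. All orders rise by one.

**From left to right.** Take a program of level $d+1$ over $0,1,+$. Replace the constant 1 by a free variable $\mathsf{one}$. For fixed controls, all basic operations are now linear. We may assume that all input constants $x_i^A$ have $\operatorname{ord}A\ge1$, by adding a dummy argument to $A$ if necessary.

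Call a type *small* if its order is at most 1, and *large* otherwise. For a small type $C=B_1\to\dots\to B_r\to B$, let $C'$ be a sort that describes maps which are affine for fixed controls. Its control is the table of output controls. Its registers hold a vector of *offsets* and a matrix of *slopes* for each tuple of argument controls. For $r=0$, we have $C'=B$.

For large types, put $(A_1\to A_2)':=A_1'\to A_1'\to A_2'$. Then $\operatorname{ord}A'=\max(0,\operatorname{ord}A-1)$.

Give each source variable $u$, including $\mathsf{one}$, a twin $u^\circ$. For a target term $L$, let $L^\circ$ replace each free source variable by its twin, leaving twins unchanged. Translate as follows.

- Variables and basic operations keep their form.
- In the large cases, $(\lambda u.M)':=\lambda u\,u^\circ.M'$ and $(MN)':=M'\,N'\,(N')^\circ$.
- A small application fixes the first argument's control. It then adds to the offsets the products of that argument's registers with their slopes.
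- For a small abstraction $\lambda v.M$, put $L:=\lambda v\,v^\circ.M'$. For each control $\varphi$ of $v$, take the table, the offsets and the slopes of the later arguments from $L\,(\varphi,\vec0)\,(\varphi,\vec0)$. Take the slopes of register $j$ of $v$ from the offsets of $L^\circ(\varphi,\mathbf e_j)\,(\varphi,\vec0)$, where $\mathbf e_j$ is the $j$-th unit vector.

Since $(\cdot)^\circ$ is idempotent, induction gives
$$(M[N/u])'=M'[\,N'/u,\ (N')^\circ/u^\circ\,].$$
So contracting a large redex preserves the value of the translation.

All abstractions and applications in an input $t^A$ are large. Its translation is therefore computed by a fold on pairs, whose step for a constructor $a$ is
$$(g_j,h_j)_{j\le r}\ \longmapsto\ (a\,g_1h_1\cdots g_rh_r,\ \ a^\circ h_1h_1\cdots h_rh_r).$$
If $A'$ is a sort, pairs over it form a sort. Otherwise use $\{0,1\}\to A'$, which has the same order as $A'$. Thus the translated program, with $\mathsf{one}=1$ and $\mathsf{one}^\circ=0$, has level $d$.

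To verify it, substitute the inputs and contract all large redexes. As in Lemma 1, all remaining subterms are small, and all variables have sorts as types. For fixed controls, the registers of such a term are jointly linear in those of its free variables and arguments.

For a valuation $\rho$, let $\rho_0$ keep its controls and set its registers to 0. We claim that $M'$, evaluated with $u=\rho(u)$ and $u^\circ=\rho_0(u)$, describes the value of $M$ under $\rho$.

We use induction on $M$, for all $\rho$ at once. Only the slopes of an abstraction need comment. By the induction hypothesis, $L^\circ(\varphi,\mathbf e_j)(\varphi,\vec0)$ describes $M$ under $\rho_0[v\mapsto(\varphi,\mathbf e_j)]$. By linearity, its offsets are exactly the required slopes. This proves $\mathrm{Reg}_{d+1}[+]\subseteq\mathrm{Reg}_d[+,\times]$.

Finally, suppose that the source uses only 0 and successor. For fixed controls, each register of a remaining subterm is a multiple of $\mathsf{one}$, plus at most one register of another variable or of an argument. So all slopes in the preceding induction are 0 or 1.

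We may then replace multiplication by a slope with a test of whether that slope is zero. Such tests are available over $0,1,+$: store a zero flag for each register in the control, and update the flags in each basic operation. Hence $\mathrm{Reg}_{d+1}[\mathrm{succ}]\subseteq\mathrm{Reg}_d[+]$. ∎

### B.2 Proof of Corollary 1

With numerical inputs, a normal η-long program of level 0 is generated by
$$M::=v\ \mid\ \mathit{op}(M_1,\dots,M_r)\ \mid\ x_i^B\,(\lambda v.M)\,N,$$
where all variables have sorts as types. Allocating storage for each subterm turns it into a loop program. Conversely, loop programs have level 0. Theorems 1 and 3 therefore give (2) and (3). They also reduce (1) to loop programs over 0 and successor.

**Cellwise polynomials are computable.** The finite control can determine the cell. A loop over $n_i$ with a cyclic counter in its control can execute its body exactly $m_i$ times. Nesting such loops around an increment adds any monomial in $\vec m$ to a register.

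**Computable functions are cellwise polynomial.** Increasing $h$ and replacing $p$ by a multiple refines the cells. The old parameters become affine functions of the new ones, with coefficients in $\mathbb N$. So we may refine cells freely.

We prove the following for every term $M$ of the grammar, with suitable $h$ and $p$. Fix a cell and the controls of the free variables. Then the control of $M$ is fixed, and each register is a fixed *source* plus a polynomial in $\vec m$ over $\mathbb N$. A source is either 0 or a register of a free variable.

This property holds for variables and is preserved by basic operations and composition. Consider $x_i(\lambda v.M)N$. Fix a cell suitable for $M$ and $N$, and the controls of the other free variables.

The *shape* of the step $v\mapsto M$ consists of its map on controls and its assignment of sources for each control. Shapes form a finite monoid under composition. So for some multiple $p'$ of $p$, the $p'$-fold step $\Phi$ has idempotent shape. One $p'$ serves all the finitely many choices above.

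After one application of $\Phi$, the control is stable. At a stable control, the source of any register is either outside $v$ or a register that is its own source. Hence each register of $\Phi^{m+2}(v)$ is a fixed source, plus a polynomial, plus $m$ times a polynomial.

Refine to period $p'$ and threshold at least $\max(h,2p')$. On each new cell, either $n_i$ is constant, or the loop consists of $r_i-2p'$ steps followed by $\Phi^{m_i+2}$. The property follows in both cases. For a closed program, it says that $f$ is cellwise polynomial. ∎

### B.3 Proof of Corollary 2

By Theorem 1, $f$ has a program of level $d$, which we take normal and η-long. Its bound variables have order at most $d$. Unrolling its loops gives a term of size polynomial in the inputs, whose redexes have function parts of order at most $d+1$.

We use the standard elimination of the highest order. Suppose that this order is $r+1$. Process the term from the leaves upwards, contracting an application whenever its processed function part is an abstraction of order $r+1$. The substituted argument has order at most $r$, so substitution creates only redexes of lower order. Since $|M[N/u]|\le|M|\,|N|$, this pass turns size $s$ into size at most $2^s$.

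After $d$ passes, only redexes of order 1 remain. As in Lemma 1, all variables then have order 0.

Let $c$ bound the number of successors in any register term of a basic operation. By induction, each register of a subterm $M$ is at most $c|M|$ plus the largest register of its free variables and arguments, taken as 0 if there is none. Thus $f$ is bounded by $\exp_d$ of a polynomial.

For the lower bound, write $\underline2:=\lambda g\,x.\,g(gx)$. The program
$$x\ \underbrace{\underline2\cdots\underline2}_{d}\ \mathrm{succ}\ 0$$
iterates at a type of order $d$ and computes $\exp_d$. For $\operatorname{ord}\tau\ge2$, Theorem 1 places this function in $\mathrm{Stage}_d(\tau)$. Since $\exp_{d+1}$ is not bounded by $\exp_d$ of any polynomial, the stages increase strictly. ∎
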